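# A short proof of complete consistency for the weighted regression estimator with widely orthant dependent errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the fixed design regression model

$$Y_{ni}=f(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\quad n\ge1,$$

whose errors are centered, stochastically dominated by a random variable $X$, and widely orthant dependent with dominating coefficients of at most polynomial growth. Suppose that the weights satisfy the three usual consistency conditions and are uniformly $O(n^{-1/p})$ for some $p\ge1$. Zhang, Wu, Xu and Wang (2019) proved that the weighted estimator is then completely consistent at the continuity points of $f$, provided that $EX^{2p}<\infty$. We give a short, self-contained proof. It streamlines the truncation argument of Fuk and Nagaev, using one cut at a fixed level, no recentering and no optimization. It needs only $EX^{p+1}<\infty$. For $p>1$, this moment is also necessary for the nearest neighbor estimator with $\lfloor n^{1/p}\rfloor$ neighbors, an equispaced design and centered i.i.d. errors.

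**Keywords** Widely orthant dependence · Fixed design regression · Weighted estimator · Complete consistency

**Mathematics Subject Classification** 62G05 · 60F15

## 1 Introduction

Regression errors are often dependent, so it is useful to know how much independence a consistency proof really requires. This note concerns widely orthant dependent errors. For these, a theorem of Zhang et al. [20] turns out to follow from the definition in a few lines.

We begin with the terminology. Following Hsu and Robbins [9], random variables $U_n$ *converge completely* to a constant $u$ if

$$\sum_{n=1}^\infty P(|U_n-u|>\eta)<\infty\qquad\text{for every }\eta>0.$$

**Definition 1.1** A sequence $\{\xi_i,\ i\ge1\}$ is *stochastically dominated* by a random variable $X\ge0$ if, for some constant $D$,

$$P(|\xi_i|>t)\le D\,P(X>t)\qquad\text{for all }t\ge0\text{ and }i\ge1.$$

The dependence structure is due to Wang, Wang and Gao [18].

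**Definition 1.2** A sequence $\{\xi_i,\ i\ge1\}$ is *widely upper orthant dependent* (WUOD) if there are finite numbers $g_U(n)$ such that, for all $n\ge 1$ and all real $s_1,\dots,s_n$,

$$P(\xi_1>s_1,\dots,\xi_n>s_n)\le g_U(n)\prod_{i=1}^nP(\xi_i>s_i).\tag{1.1}$$

It is *widely orthant dependent* (WOD) if, in addition, there are finite numbers $g_L(n)$ such that

$$P(\xi_1\le s_1,\dots,\xi_n\le s_n)\le g_L(n)\prod_{i=1}^nP(\xi_i\le s_i).\tag{1.2}$$

The numbers $g_U(n)$ and $g_L(n)$ are the *dominating coefficients*, and we put $g(n)=\max\{g_U(n),g_L(n)\}$.

Bounded $g$ gives extended negative dependence [13]. The case $g\equiv1$ gives negative orthant dependence, which covers independent and negatively associated sequences [10].

There is a sizable limit theory for this class. Chen, Wang and Cheng [4] and Shen et al. [16] obtained probability inequalities for WOD variables. Chen and Sung [3] proved complete convergence theorems for weighted sums. Lita da Silva [12] derived strong laws from a Bennett inequality, allowing dominating coefficients of any polynomial order. Cui and Wang [6] studied precise large deviations.

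The statistical model is

$$Y_{ni}=f(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\quad n\ge1.\tag{1.3}$$

Here $f$ is an unknown real function on a compact set $A\subset\mathbb R^d$, and the points $x_{ni}\in A$ are nonrandom. For each $n$, the vector $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ has the law of the first $n$ terms of one sequence $\{\varepsilon_i,\ i\ge1\}$. Given nonrandom real weights $W_{ni}(x)$, we estimate $f(x)$ by

$$f_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni}.\tag{1.4}$$

Estimators of this form go back to Stone [17], and Georgiev [8] studied them for fixed designs with independent errors. For WOD errors, complete consistency was treated by Wang et al. [19], by Zhang et al. [20], and later by Chen, Tao and Wang [5].

Write $c(f)$ for the set of continuity points of $f$ in $A$, and $\|\cdot\|$ for the Euclidean norm. The usual conditions on the weights at a point $x$ are:

- $(H_1)$ $\sum_{i=1}^nW_{ni}(x)\to1$;
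- $(H_2)$ $\sup_n\sum_{i=1}^n|W_{ni}(x)|<\infty$;
- $(H_3)$ $\sum_{i=1}^n|W_{ni}(x)|\,|f(x_{ni})-f(x)|\,I(\|x_{ni}-x\|>a)\to0$ for every $a>0$.

Wang et al. [19] required $g(n)=O(n^{\lambda/p})$ with $0\le\lambda<1$, together with a moment of order $2p+\lambda$. Zhang et al. relaxed both requirements.

**Theorem A** ([20, Theorem 1.1]) *Let $\{\varepsilon_i,\ i\ge1\}$ be a centered WOD sequence, stochastically dominated by $X$, with $g(n)=O(n^\lambda)$ for some $\lambda\ge0$. Let $x\in c(f)$. Assume $(H_1)$–$(H_3)$ and, for some $p\ge1$,*

$$\max_{1\le i\le n}|W_{ni}(x)|=O(n^{-1/p}).\tag{1.5}$$

*If $EX^{2p}<\infty$, then*

$$f_n(x)\to f(x)\quad\text{completely}.\tag{1.6}$$

Our aim is a shorter proof of Theorem A. The argument gives the following statement at no extra cost.

**Theorem 1.1** *Let $p\ge1$ and $\lambda\ge0$. Let $\{\varepsilon_i,\ i\ge1\}$ be a centered WOD sequence, stochastically dominated by $X$, with $g(n)=O(n^\lambda)$. Assume that $(H_1)$–$(H_3)$ and (1.5) hold at a point $x\in c(f)$. If $EX^{p+1}<\infty$, then (1.6) holds.*

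**Remark 1.1** Since $p+1\le2p$, Theorem 1.1 contains Theorem A in full, including the case $p=1$ and weights of both signs. For independent summands, the exponent $p+1$ is that of Pruitt [14] and Rohatgi [15]. Our estimate (3.5) for the large terms is a form of Pruitt's, and we claim no priority for the exponent.

**Remark 1.2** The proof in [20] splits each error into four pieces, using two levels that depend on $n$ and on auxiliary parameters $q$ and $N$. The bounded piece is recentered and passed to a separate complete convergence lemma. The two middle pieces are controlled by the probability that $N$ of them are nonzero together, and the last piece by a union bound. The proof below has no middle pieces, no recentering and no estimates of truncated moments.

**Remark 1.3** The shortest other route known to us is to prove a Fuk–Nagaev inequality [7] for WOD variables and apply it at level $\eta/N$ with $N$ large. Łagodowski [11] deduces complete convergence in this way under negative dependence. Inequalities of this type with dominating coefficients appear in [12, Lemma 2] and [6, Lemma 3.1]. The closest work is [12], whose Corollary 1 covers the random part of Theorem A when $p<2$.

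We keep the outline of Fuk and Nagaev: cut from above, then apply Markov's inequality to an exponential. Our contribution is to shorten it in three places.

1. The lemmas on monotone transformations and on products of WOD variables [18, Proposition 1.1] are replaced by one integration of (1.1). This is the familiar layer-cake argument, which needs no preparation for a capped exponential.
2. Bennett's device [2], the monotonicity of $(e^u-1-u)/u^2$, is replaced by Taylor's formula.
3. No exponent is optimized. After the weights are rescaled, we use the exponential to base $n$ and the cut at $1/(2p)$, whatever $\lambda$ and $\eta$ may be.

The proof of Theorem 1.1 occupies Sections 3 and 4 and quotes no result from the literature.

## 2 An application to nearest neighbor estimation

Take $A=[0,1]$, $x_{ni}=i/n$ and $k_n=\lfloor n^{1/p}\rfloor$ with $p>1$. The nearest neighbor estimator gives weight $1/k_n$ to each of the $k_n$ design points closest to $x$, and weight zero to the others. Ties are resolved in favor of the smaller index.

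**Theorem 2.1** *Let $f_n$ be this estimator and let $x\in c(f)$.*

(i) *If $\{\varepsilon_i\}$ is a centered WOD sequence with $g(n)=O(n^\lambda)$ for some $\lambda\ge0$, stochastically dominated by $X$ with $EX^{p+1}<\infty$, then (1.6) holds.*

(ii) *If the $\varepsilon_i$ are centered and i.i.d. and (1.6) holds, then $E|\varepsilon_1|^{p+1}<\infty$.*

**Proof** (i) The weights are nonnegative, sum to $1$, and are at most $2n^{-1/p}$. They vanish at distance greater than $k_n/n$ from $x$, and $k_n/n\to0$. Hence $(H_1)$–$(H_3)$ and (1.5) hold, and Theorem 1.1 applies.

(ii) Put $S_k=\varepsilon_1+\dots+\varepsilon_k$. The same properties of the weights give $Ef_n(x)\to f(x)$. Also, $f_n(x)-Ef_n(x)$ has the law of $S_{k_n}/k_n$. Thus $S_{k_n}/k_n\to0$ completely. We have $k_n=k$ exactly when $k^p\le n<(k+1)^p$, which happens for at least $\lfloor k^{p-1}\rfloor\ge k^{p-1}/2$ values of $n$. Therefore

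$$\sum_{k=1}^\infty k^{p-1}P(|S_k|>\eta k)<\infty\qquad\text{for every }\eta>0.$$

By the theorem of Baum and Katz [1], for i.i.d. summands and $r>1$, convergence of $\sum_k k^{r-2}P(|S_k|>\eta k)$ for all $\eta>0$ implies $E|\varepsilon_1|^r<\infty$. Take $r=p+1$. $\square$

## 3 Two lemmas

The first lemma bounds a capped exponential moment.

**Lemma 3.1** *Let $Z_1,\dots,Z_n$ be centered, have finite variances, and satisfy (1.1) with constant $g_U(n)$. Then, for every $b\ge0$,*

$$E\exp\Big\{\sum_{i=1}^n\min(Z_i,b)\Big\}\le g_U(n)\exp\Big\{e^b\sum_{i=1}^nEZ_i^2\Big\}.$$

**Proof** Multiply (1.1) by $e^{s_1+\dots+s_n}$ and integrate over $(-\infty,b)^n$. Since $\int_{-\infty}^be^sI(z>s)\,ds=e^{\min(z,b)}$, Tonelli's theorem gives

$$E\prod_{i=1}^ne^{\min(Z_i,b)}\le g_U(n)\prod_{i=1}^nEe^{\min(Z_i,b)}.\tag{3.1}$$

The number $u=\min(z,b)$ satisfies $u\le b$, $u\le z$ and $|u|\le|z|$. By Taylor's formula,

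$$e^u\le1+u+e^bu^2\le1+z+e^bz^2.$$

Hence the $i$th factor on the right of (3.1) is at most $1+e^bEZ_i^2\le\exp\{e^bEZ_i^2\}$. $\square$

The second lemma is the one-sided form of the theorem for positive weights.

**Lemma 3.2** *Let $p\ge1$ and $\lambda\ge0$. Let $\{\xi_i,\ i\ge1\}$ be a centered WUOD sequence with $g_U(n)=O(n^\lambda)$, stochastically dominated by $X$ with $EX^{p+1}<\infty$. Suppose that, for some constant $M$, the numbers $w_{ni}$, $1\le i\le n$, satisfy*

$$0<w_{ni}\le Mn^{-1/p},\qquad\sum_{i=1}^nw_{ni}\le M.\tag{3.2}$$

*Then $\sum_{n=1}^\infty P\big(\sum_{i=1}^nw_{ni}\xi_i>\eta\big)<\infty$ for every $\eta>0$.*

**Proof** Multiplying all weights by a positive constant only changes $M$, so we may assume $\eta=\lambda+2$. Put

$$\delta=\frac1{2p},\qquad T_n=\sum_{i=1}^n\min(w_{ni}\xi_i,\delta).$$

The weighted sum equals $T_n$ unless one of its terms exceeds $\delta$. For $n\ge2$, Markov's inequality therefore gives

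$$P\Big(\sum_{i=1}^nw_{ni}\xi_i>\lambda+2\Big)\le n^{-\lambda-2}E\,n^{T_n}+\sum_{i=1}^nP(w_{ni}\xi_i>\delta).\tag{3.3}$$

For the first term, apply Lemma 3.1 with $Z_i=w_{ni}\xi_i\log n$ and $b=\delta\log n$. The $Z_i$ satisfy (1.1) because they are positive multiples of the $\xi_i$. Since $\sum_iw_{ni}^2\le M^2n^{-2\delta}$ and $E\xi_i^2\le D\,EX^2<\infty$, we obtain

$$E\,n^{T_n}\le g_U(n)\exp\big\{DM^2(EX^2)\,n^{-\delta}\log^2n\big\}=O(n^\lambda).\tag{3.4}$$

So the first term in (3.3) is $O(n^{-2})$, which is summable.

For the second term, fix $y\ge0$ and count the pairs $(n,i)$ with $w_{ni}y>\delta$. By (3.2), they occur only in rows $n<(My/\delta)^p$, and each row contains at most $My/\delta$ of them. Their number is thus at most $(My/\delta)^{p+1}$. Consequently,

$$\sum_{n=1}^\infty\sum_{i=1}^nP(w_{ni}\xi_i>\delta)\le D\,E\sum_{n=1}^\infty\sum_{i=1}^nI(w_{ni}X>\delta)\le D\Big(\frac M\delta\Big)^{p+1}EX^{p+1}<\infty.\tag{3.5}$$

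This proves the lemma. $\square$

## 4 Proof of Theorem 1.1

Write $W_{ni}=W_{ni}(x)$. The bias is handled in the standard way. For $a>0$, let $\omega(a)=\sup\{|f(y)-f(x)|:y\in A,\ \|y-x\|\le a\}$. Then

$$\begin{aligned}|Ef_n(x)-f(x)|\le{}&\omega(a)\sum_{i=1}^n|W_{ni}|+|f(x)|\,\Big|\sum_{i=1}^nW_{ni}-1\Big|\\&+\sum_{i=1}^n|W_{ni}|\,|f(x_{ni})-f(x)|\,I(\|x_{ni}-x\|>a).\end{aligned}$$

Let $n\to\infty$ and then $a\to0$. Conditions $(H_1)$–$(H_3)$ and continuity at $x$ give $Ef_n(x)\to f(x)$.

It remains to show that $f_n(x)-Ef_n(x)$, which has the law of $\sum_{i=1}^nW_{ni}\varepsilon_i$, converges completely to $0$. Write

$$W_{ni}=u_{ni}-v_{ni},\qquad u_{ni}=W_{ni}^++\frac1n,\qquad v_{ni}=W_{ni}^-+\frac1n.$$

Both arrays satisfy (3.2), by $(H_2)$, (1.5) and $p\ge1$.

The sequence $\{\varepsilon_i\}$ is WUOD by assumption. So is $\{-\varepsilon_i\}$, with coefficients $g_L(n)$: apply (1.2) at the points $-s_i-1/m$ and let $m\to\infty$. Lemma 3.2 thus applies to each of the four sums $\pm\sum_iu_{ni}\varepsilon_i$ and $\pm\sum_iv_{ni}\varepsilon_i$. If $|\sum_iW_{ni}\varepsilon_i|>2\eta$, then one of these four sums exceeds $\eta$. Hence

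$$\sum_{n=1}^\infty P\Big(\Big|\sum_{i=1}^nW_{ni}\varepsilon_i\Big|>2\eta\Big)<\infty\qquad\text{for every }\eta>0,$$

and (1.6) follows. $\square$
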